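\documentclass[12pt,twoside]{article}
\date{}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{\quad Theorem}[section]
\newtheorem{Corollary}[Theorem]{\quad Corollary}
\newtheorem{Lemma}[Theorem]{\quad Lemma}
\newtheorem{Example}[Theorem]{\quad Example}
\newtheorem{Remark}[Theorem]{\quad Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\ve}{\varepsilon}

\begin{document}

\centerline{\Large\bf The Minimal Error of Truncated Tests of Two}
\centerline{}
\centerline{\Large\bf Simple Hypotheses with Finitely Many Controls}
\centerline{}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two simple hypotheses are tested using at most $n$ observations. Each
observation is taken under one of finitely many controls, which may be
chosen in the light of earlier data. Under each control the two
distributions are assumed mutually absolutely continuous. It is known
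that adaptation does not improve the exponential rate of the minimal
weighted error. We determine the factor that multiplies the
exponential.

For the best design fixed in advance, this factor has order
$n^{-1/2}$. For the best adaptive design, it depends on the number $k$
of distinct Chernoff tilting parameters among the controls with the
best rate. Its order is $n^{-\kappa}$, $\kappa\ge1/2$, if $k=1$, and
$n^{-\kappa}$ or $n^{-\kappa}\log n$, $\kappa\ge3/2$, if $k=2$. If
$k\ge3$, it is $\exp(-bn^{1/3}+O(\log n))$ with $b>0$. We identify
$\kappa$ and $b$.

For error levels tending to zero with a fixed ratio of logarithms, and
under a second moment condition, we then obtain a single test that
minimizes both average sample numbers up to $O(1)$. Its truncation
level exceeds the least feasible level $N^*$ by $O(1)$ if $k\le2$, and
by $O(\log N^*)$ otherwise.
\end{abstract}

\section{\normalsize Introduction. Problem Set-Up.}

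Consider an experiment carried out in stages. Before stage $i$, the
experimenter uses the available data to select a control $X_i$ from a
finite set $\X$. The response $Y_i$ has conditional density
$f_0(y|X_i)$ under $H_0$ and $f_1(y|X_i)$ under $H_1$. We assume
throughout that \emph{the two distributions are mutually absolutely
continuous for every control, and are different for at least one}.

As in Novikov \cite{Nov}, a test consists of a control policy, a
stopping rule and a decision rule. We denote its sample size by $\tau$
and its type I and type II error probabilities by $\alpha'$ and
$\beta'$. It is \emph{truncated at $n$} if $\tau\le n$. The usual
requirement is
\begin{equation}\label{constr}
\alpha'\le\alpha,\qquad \beta'\le\beta .
\end{equation}
Novikov studies the minimization of $E_0\tau$ under (\ref{constr}). He
characterizes by backward induction the tests minimizing the Lagrange
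function, with and without truncation, and points out that the
construction of the control remains an essential difficulty. The
induction does not show at which truncation levels (\ref{constr}) can
be met, what adaptation contributes to meeting it, or which policies
achieve this. These are our questions.

Let $Z_n=\prod_{i\le n}f_1(Y_i|X_i)/f_0(Y_i|X_i)$, and let $E_i^x$
refer to one observation under $H_i$ and control $x$. Put
$$
I_0=\max_xE_0^x\log(f_0/f_1),\qquad I_1=\max_xE_1^x\log(f_1/f_0).
$$
These numbers may be infinite. Fix $t\in(-I_0,I_1)$; the value $t=0$
will give the two errors equal weight. Define
$\xi=\log(f_1/f_0)-t$ and
$$
\Lambda=-\min_{x\in\X}\min_{0\le s\le1}\log E_0^xe^{s\xi},\qquad
g_x(s)=\Lambda+\log E_0^xe^{s\xi}.
$$
The functions $g_x$ are continuous, convex and non-negative on
$[0,1]$. By the choice of $t$, both $g_x(0)=\Lambda$ and
$g_x(1)=\Lambda-t$ are positive. Each $g_x$ has at most one zero. Let
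$$
0<s_1<\dots<s_k<1
$$
be the distinct zeros, which we call \emph{tilts}. Put
$\X_j=\{x:g_x(s_j)=0\}$. For $x\in\X_j$ let
$\sigma_x^2=g_x''(s_j)>0$, and let $a_j$ and $A_j$ be the least and
the greatest of these variances.

Our object is the normalized minimal error
\begin{equation}\label{Fdef}
F_n(u)=e^{\Lambda n}\inf\,(\alpha'+e^{u-nt}\beta'),
\end{equation}
where the infimum is over all tests truncated at $n$. If the controls
must be fixed in advance, the corresponding quantity at $u=0$ has
order $n^{-1/2}$. For adaptive controls we prove that
$$
\begin{array}{ll}
k=1:& F_n(0)\asymp n^{-\kappa},\quad \kappa\ge1/2;\\[2pt]
k=2:& F_n(0)\asymp n^{-\kappa}\ \mbox{ or }\ n^{-\kappa}\log n,
\quad\kappa\ge3/2;\\[2pt]
k\ge3:& F_n(0)=\exp\{-bn^{1/3}+O(\log n)\},\quad b>0.
\end{array}
$$
Here $\kappa$ is determined by an ordinary differential equation and
$b$ by a finite algebraic system. If each tilt belongs to a single
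control, the first two orders are $n^{-1/2}$ and $n^{-3/2}$.

The design problem goes back to Bradt and Karlin \cite{BK}, who found
exact solutions very complicated. Hayashi \cite{Hay} proved that
adaptation does not change the error exponents, which in our notation
means $\log F_n(0)=o(n)$; see also \cite{NAV,Tay}. Without controls,
the factor $n^{-1/2}$ is that of Bahadur and Ranga Rao \cite{BR}.
Average sample numbers of non-truncated designs were studied by
Chernoff \cite{Ch} and, to second order, by Keener \cite{Kee}.

The closest work in method is that of Armstrong and Zeitouni
\cite{AZ}. They find the polynomial order of the extremal probability
that a controlled martingale with bounded steps ends near the origin.
Our case $k=1$ is a counterpart of their theorem, with the same
Barenblatt exponents \cite{KPV}, and we borrow their idea of
perturbing a self-similar solution. Switching between variances has
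also been used in coding with feedback \cite{WSA}. The main cases
$k\ge2$ rest on a different effect: a switch between two tilts acts as
an absorbing boundary for both.

In Section \ref{s2}, we reduce the problem to a recursion and treat
designs fixed in advance.

In Section \ref{s3}, we construct approximate solutions for a single
tilt.

In Sections \ref{s4} and \ref{s5}, we join them into upper and lower
bounds.

In Section \ref{s6}, we obtain the main theorem and give examples.

In Section \ref{s7}, we return to the constraints (\ref{constr}) and
to the average sample numbers.

\section{\normalsize Reduction to a Recursion}\label{s2}

The letters $c,C$ denote positive constants that may change from line
to line. They may depend on the model, on $t$ and on parameters
already fixed. The sign $\asymp$ means that the ratio lies between two
such constants. Put
$$
T_xF(u)=e^{\Lambda}E_0^xF(u+\xi),\qquad TF=\min_xT_xF.
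$$
These operators are monotone and positively homogeneous.

\begin{Lemma}\label{dp}
We have $F_0(u)=\min\{1,e^u\}$ and $F_{n+1}=TF_n$. Each $F_n(u)$ is
non-decreasing, and each $e^{-u}F_n(u)$ is non-increasing.
\end{Lemma}

\begin{proof}
Sampling costs nothing in (\ref{Fdef}), so we may take all $n$
observations. The best decision rejects $H_0$ when
$u+\xi_1+\dots+\xi_n\ge0$, and its weighted error is
$E_0F_0(u+\xi_1+\dots+\xi_n)$. Backward induction, as in
\cite[Sections 3, 4, 6]{Nov}, gives the recursion. Both monotonicity
properties are preserved by $T$.
\end{proof}

\begin{Theorem}\label{fixed}
If the infimum in (\ref{Fdef}) is restricted to control sequences
fixed in advance, the resulting quantity at $u=0$ has order
$n^{-1/2}$.
\end{Theorem}

\begin{proof}
Given $x_1,\dots,x_n$, let $g=\sum g_{x_i}$ and $\Sigma=\sum\xi_i$.
For $0<s<1$ the normalized error equals
\begin{equation}\label{tilt}
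e^{g(s)}E^{(s)}\exp\{\min(0,\Sigma)-s\Sigma\}.
\end{equation}
Here $E^{(s)}$ is obtained by tilting with $e^{s\Sigma}$, so the
$\xi_i$ remain independent and $E^{(s)}\Sigma=g'(s)$. Take
$x_i\equiv x\in\X_1$ and $s=s_1$. By the Berry--Esseen theorem, every
unit interval contains $\Sigma$ with probability $O(n^{-1/2})$. This
gives the upper bound.

For the lower bound, fix a small $\epsilon>0$ such that
$2g_x(\epsilon)>g_x(2\epsilon)$ and
$2g_x(1-\epsilon)>g_x(1-2\epsilon)$ for all $x$. Let $s$ minimize $g$
on $[\epsilon,1-\epsilon]$. On this interval the tilted variances are
bounded, and each third absolute central moment is at most $C$ times
the variance. If $g'(s)=0$, the Berry--Esseen theorem gives
$P^{(s)}(|\Sigma|\le C)\ge cn^{-1/2}$ (use Chebyshev's inequality when
the total variance is bounded). This suffices because $g\ge0$.

Otherwise $s$ is an endpoint, say $s=\epsilon$ and $g'(s)>0$. By
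Jensen's inequality and convexity, the logarithm of (\ref{tilt}) is at
least
$$
g(\epsilon)-\epsilon g'(\epsilon)-C\sqrt n
\ge 2g(\epsilon)-g(2\epsilon)-C\sqrt n\ge cn-C\sqrt n .
$$
The other endpoint is symmetric.
\end{proof}

For later use, write $E_{j,x}h(\xi)=E_0^x[e^{\Lambda+s_j\xi}h(\xi)]$.
If $F(u)=e^{s_ju}U(u)$, then
$$
T_xF(u)=e^{s_ju}E_{j,x}U(u+\xi).
$$
Let $4\delta_0$ be the least gap between the numbers
$0,s_1,\dots,s_k,1$. For $x\in\X_j$, the functional $E_{j,x}$ is an
expectation, with
\begin{equation}\label{mom}
E_{j,x}\xi=0,\qquad E_{j,x}\xi^2=\sigma_x^2,\qquad
E_{j,x}e^{2\delta_0|\xi|}<\infty .
\end{equation}
For other controls its total mass exceeds one. Hence there are
$R_0,\epsilon_0>0$ such that
\begin{equation}\label{mass}
E_{j,x}I_{\{|\xi|\le R_0\}}\ge1+\epsilon_0,\qquad x\notin\X_j.
\end{equation}

\section{\normalsize Approximate Solutions for One Tilt}\label{s3}

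We shall see that, near the origin, $\log F_n$ is close to a concave
polygonal function with slopes $s_k,\dots,s_1$. This section provides
a function for each side of the polygon. We begin with the unbounded
sides.

Put $\nu=0$ if $k=1$, and $\nu=1$ otherwise. Fix $j\in\{1,k\}$ and
write $a=a_j$, $A=A_j$.

\begin{Lemma}\label{ode}
There are $\gamma>0$ and $\Phi\in C^2[0,\infty)$, positive on
$(0,\infty)$, such that
\begin{equation}\label{eq:ode}
\min\{a\Phi'',A\Phi''\}+z\Phi'+2\gamma\Phi=0,\qquad
\Phi(0)=1-\nu,\quad\Phi'(0)=\nu,
\end{equation}
and $P=-\Phi'/\Phi$ satisfies $P(z)\sim z/a$ as $z\to\infty$.
Moreover, $\gamma\ge(1+\nu)/2$, with equality if and only if $a=A$.
\end{Lemma}

\begin{proof}
The equation reads
$\Phi''=-\min_{v\in\{a,A\}}(z\Phi'+2\gamma\Phi)/v$. For each
$\gamma\ge0$ it has a global solution, depending continuously on
$\gamma$. While $\Phi>0$,
\begin{equation}\label{ric}
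P'=P^2+\min_{v\in\{a,A\}}(2\gamma-zP)/v.
\end{equation}

Let $\Gamma_1$ be the set of $\gamma$ for which $\Phi$ has a positive
zero. It is open because zeros are simple. It contains all large
$\gamma$: on the scale $\gamma^{-1/2}$ the equation tends to
$A\Phi''=-2\Phi$ up to the first zero.

Let $\Gamma_0$ be the set of $\gamma$ for which there is
$z>\sqrt{8a\gamma}$ with $\Phi>0$ on $(0,z]$ and $P(z)<z/(2a)$. It is
open in $[0,\infty)$ and contains $0$. On the line $P=z/(2a)$ we have
$P'\le2\gamma/a-z^2/(4a^2)$, which is negative beyond
$\sqrt{8a\gamma}$. Thus, for $\gamma\in\Gamma_0$, the function $P$
stays below this line and $\Phi$ has no positive zero. The two sets
are therefore disjoint, and some $\gamma>0$ belongs to neither.

For this $\gamma$ and large $z$ we have $P\ge z/(2a)$ and
$aP'=P(aP-z)+2\gamma$. If $aP\le(1-\epsilon)z$ at a sufficiently large
$z$, then $P$ decreases from there on, a contradiction. If
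$aP\ge(1+\epsilon)z$ at a sufficiently large $z$, this inequality
persists and $P'\ge\epsilon P^2/(1+\epsilon)$, so $P$ explodes. Hence
$P\sim z/a$.

Finally, $\int_0^\infty z^\nu\Phi''=0$. Multiplying (\ref{eq:ode}) by
$z^\nu$ and integrating gives
$$
(2\gamma-1-\nu)\int_0^\infty z^\nu\Phi
=(A-a)\int_0^\infty z^\nu(\Phi'')^- ,
$$
and both integrals here are positive.
\end{proof}

Fix such $\gamma$ and $\Phi$, and put
\begin{equation}\label{kappa}
\kappa_j=\gamma+\nu/2 .
\end{equation}
If $\nu=0$, extend $\Phi$ evenly and let $d$ be any real number; terms
with the factor $\nu$ are then omitted. If $\nu=1$, let $d>0$. For a
constant $K\ge1$ and $z=d/\sqrt m$, define
$$
Q(z)=\nu z^{-1/2}+K(1+z^2)^{5/4},
$$
$$
U_j^\pm(m,d)=m^{-\gamma}\Phi(z)
\exp\{\pm(m^{-1/4}Q(z)-m^{-1/20})\}.
$$
If $\nu=1$, we also set $U_j^-=0$ for $d\le0$. Put
$$
\ve=\ve(m,d)=m^{-1/2}+|d|/m+\nu/d .
$$

\begin{Lemma}\label{step}
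For each $K$ there is $\eta_0>0$ such that the following holds when
$\ve\le\eta_0$ and $|\zeta|\le m^{-0.66}$.

(a) $E_{j,x}U_j^-(m,d+\xi)\ge U_j^-(m+1,d+\zeta)$ for every $x\in\X$.

(b) Let $\log V$ be $\delta_0$-Lipschitz, with $V=U_j^+(m,\cdot)$
within distance $1/(2\ve)$ of $d$. Then
$E_{j,x}V(d+\xi)\le U_j^+(m+1,d+\zeta)$ for some $x\in\X_j$.

Both statements also hold with $d-\xi$ in place of $d+\xi$.
\end{Lemma}

\begin{proof}
Write $U=U_j^\pm$ and $w=\log U$. For functions of $(m,d)$, a dot and
a prime denote derivatives in $m$ and $d$. Let
$\langle z\rangle=1+|z|+\nu/z=\ve\sqrt m$. By Lemma \ref{ode} and
(\ref{ric}), $|P^{(i)}|\le C\langle z\rangle^{i+1}$ for $i=0,1,2$,
almost everywhere in the last case. Consequently, for $\ve\le1$,
\begin{equation}\label{der}
|\partial_d^iw|\le C\ve^i\ \ (i=1,2,3),\qquad
|\dot w|\le C\ve^2,\qquad|\ddot w|\le C\ve^3 .
\end{equation}

Let $\mathcal H(v)=\frac12\min\{av,Av\}$. The function
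$w_0=\log(m^{-\gamma}\Phi(z))$ solves
$\dot w_0=\mathcal H(w_0''+(w_0')^2)$. Also,
$|m^{-3/4}Q'(z)|^2\le C\ve^3$. Hence, for some $v\in[a,A]$ depending
on the point,
$$
\pm[\dot w-\mathcal H(w''+(w')^2)]
=m^{-5/4}\mathcal L_v(z)+\tfrac1{20}m^{-21/20}+O(\ve^3),
$$
where $\mathcal L_v=-\frac14Q-\frac z2Q'-\frac v2Q''+vPQ'$. As
$|z|\to\infty$,
$$
\mathcal L_v\sim K\Big(\frac{5v}{2a}-\frac32\Big)|z|^{5/2}.
$$
If $\nu=1$ and $z\to0$, then $P\sim-1/z$ and
$\mathcal L_v\sim\frac v8z^{-5/2}$. Thus
$\mathcal L_v\ge c\langle z\rangle^{5/2}-C$, uniformly in $v$. Since
$m\ge\eta_0^{-2}$, for small $\eta_0$ we obtain
\begin{equation}\label{slack}
\pm[\dot w-\mathcal H(w''+(w')^2)]\ge c(\ve^{5/2}+m^{-21/20}).
\end{equation}

Within distance $1/(2\ve)$ of $d$, the function $\ve(m,\cdot)$ is at
most $C\ve$, so $|U'''|\le C\ve^3U(m,d)$ there. By Taylor's formula
and (\ref{mom}), for $x\in\X_j$,
$$
\frac{E_{j,x}[U(m,d+\xi);\,|\xi|\le1/(2\ve)]}{U(m,d)}
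=1+\frac{\sigma_x^2}2(w''+(w')^2)+O(\ve^3).
$$
The larger jumps contribute a non-negative amount in (a), and
$O(\ve^3)$ in (b). On the other hand,
$$
U(m+1,d+\zeta)/U(m,d)=1+\dot w+O(\ve^3+\ve m^{-0.66}).
$$
For any $c'>0$, Young's inequality gives
$\ve m^{-0.66}\le c'\ve^{5/2}+Cm^{-1.1}$. So (\ref{slack}) absorbs all
the errors. This proves (b), and (a) for $x\in\X_j$. For
$x\notin\X_j$, (\ref{mass}) and (\ref{der}) bound the left side of (a)
below by $(1+\epsilon_0/2)U(m,d)$, which is enough.
\end{proof}

We turn to the bounded sides. Let $k\ge3$ for the rest of this
section.

\begin{Lemma}\label{alg}
There is a unique vector $(b_j)$ with $b_1=b_k=0$ such that, for
$1<j<k$,
\begin{equation}\label{system}
\ell_j:=\frac{b_j-b_{j-1}}{s_j-s_{j-1}}
-\frac{b_{j+1}-b_j}{s_{j+1}-s_j}>0,\qquad
b_j\ell_j^2=\frac{3\pi^2}2A_j .
\end{equation}
\end{Lemma}

\begin{proof}
These are the critical point equations of
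$$
\sum_{j<k}\frac{(b_{j+1}-b_j)^2}{2(s_{j+1}-s_j)}
-\pi\sum_{1<j<k}\sqrt{6A_jb_j}.
$$
This function is strictly convex and coercive on $[0,\infty)^{k-2}$.
Its inward derivatives at the boundary are $-\infty$, so its minimum
is interior.
\end{proof}

With a constant $K_2$ still to be chosen, put
$$
h_j^\pm(m)=b_j(m^{1/3}\mp K_2\log m),\qquad1<j<k.
$$
For $j\in\{1,k\}$ put $h_j^+=0$ and $h_j^-=\kappa_j\log m$. For either
sign, the lines $s_ju-h_j$ and $s_{j+1}u-h_{j+1}$ meet at
\begin{equation}\label{vertex}
p_j(m)=\frac{h_{j+1}(m)-h_j(m)}{s_{j+1}-s_j}.
\end{equation}
Set $p_0=\infty$ and $p_k=-\infty$. For large $m$, the $j$th line is
the lowest on $[p_j,p_{j-1}]$.

Fix $R>0$ and $1<j<k$. For the sign $+$, extend $[p_j,p_{j-1}]$ by
$R\log m$ at each end. For the sign $-$, shorten it by $R$ at each
end. Call the resulting interval $[p,p+L]$ the \emph{arch}, and define
on the whole line
$$
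S(m,u)=\frac L\pi\sin\frac{\pi(u-p)}L,\qquad
V_j^\pm(m,u)=e^{-h_j^\pm(m)}(S(m,u)\mp K_1).
$$

\begin{Lemma}\label{arch}
There is $K_1>0$ such that, for every $R$, some $K_2$ has the
following property for all large $m$. If $u$ lies in the arch and
$V_j^\pm(m,u)\ge0$, then
$$
\pm[V_j^\pm(m+1,u)-E_{j,x}V_j^\pm(m,u+\xi)]
\ge m^{-2/3}e^{-h_j^\pm(m)}.
$$
For the sign $-$ this holds for all $x\in\X_j$. For the sign $+$ it
holds for those with $\sigma_x^2=A_j$.
\end{Lemma}

\begin{proof}
Let $h=h_j^\pm$, $\Delta h=h(m+1)-h(m)$ and
$\lambda=\pi^2A_j/(2L^2)$. We have
$L=\ell_j(m^{1/3}\mp K_2\log m)+O(\log m)$, with a constant
independent of $K_2$. By (\ref{system}),
$$
\lambda=\frac{b_j}3\Big(m^{-2/3}\pm(2K_2+O(1))\frac{\log m}m\Big),
\qquad \Delta h=\frac{b_j}3m^{-2/3}+O(K_2/m).
$$
So for large $K_2$, and then large $m$,
\begin{equation}\label{rate}
\pm[e^{-\Delta h}-(1-\lambda)]\ge0.
\end{equation}

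The increments of $p$ and $L$ in $m$ are $O(m^{-2/3})$, and so is
$S'''$. Once $m$ is large, these bounds have constants independent of
$R,K_1,K_2$. Therefore
\begin{align*}
e^{h(m)}V_j^\pm(m+1,u)&=e^{-\Delta h}(S\mp K_1)+O(m^{-2/3}),\\
e^{h(m)}E_{j,x}V_j^\pm(m,u+\xi)
&=(1-\lambda\sigma_x^2/A_j)S\mp K_1+O(m^{-2/3}).
\end{align*}
For $\sigma_x^2=A_j$, the main term in the second line is
$(1-\lambda)(S\mp K_1)\mp K_1\lambda$. A smaller variance increases
it, since $S\ge0$. Now use (\ref{rate}), and choose $K_1$ so that
$K_1\lambda$ exceeds the error terms by $m^{-2/3}$.
\end{proof}

We can now write down the order to be established:
\begin{equation}\label{Omega}
\Omega_n(u)=
\begin{cases}
e^{s_1u}n^{-\kappa_1},&k=1,\\[3pt]
\Big(1+\Big|u-\dfrac{\kappa_2-\kappa_1}{s_2-s_1}\log n\Big|\Big)
\min\limits_{j=1,2}e^{s_ju}n^{-\kappa_j},&k=2,\\[8pt]
\min\limits_j\exp(s_ju-b_jn^{1/3}),&k\ge3.
\end{cases}
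\end{equation}
For $k=2$ we put $h_j=\kappa_j\log m$ and again define $p_1$ by
(\ref{vertex}).

\section{\normalsize Upper Bounds and Control Policies}\label{s4}

The next theorem supplies a control policy as well as a bound.

\begin{Theorem}\label{upper}
Let $0<\delta\le\delta_0$. There are finitely many positive functions
$G^i(m,u)$, $m=0,1,\dots$, each with a label $j(i)$, such that
$G_m=\min_iG^i(m,\cdot)$ has the following properties.

(i) $\log G^i(m,u)-s_{j(i)}u$ is $\delta$-Lipschitz in each variable.

(ii) If $G^i(m+1,u)=G_{m+1}(u)$, then $T_xG_m(u)\le G_{m+1}(u)$ for
some $x\in\X_{j(i)}$.

(iii) $G_0\ge F_0$, and hence $G_n\ge F_n$ for all $n$.

(iv) For $n\ge2$ and $|u|\le\sqrt n$, we have $G_n\le C\Omega_n$ if
$k\le2$, and $G_n\le n^C\Omega_n$ if $k\ge3$.
\end{Theorem}

\begin{proof}
We call the $G^i$ pieces. It suffices to obtain (i), (ii) and (iv) for
$m\ge m_0$. Indeed, (i) gives $G_{m_0}\ge G_{m_0}(0)F_0$. A shift of
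time and multiplication by a constant then give (iii) and preserve the
other properties.

\emph{The cases $k\le2$.} Take $K=1$ and a small $\eta>0$. Let
$\bar U_j(m,\cdot)$ equal $U_j^+(m,\cdot)$ on $[-\eta m,\eta m]$ if
$k=1$, and on $[1/\eta,\eta m]$ if $k=2$. Extend it continuously by
constants. For $k=1$ use the piece $e^{s_1u}\bar U_1(m,u)$. For $k=2$
use
$$
e^{s_1u}\bar U_1(m,u-p_1+r),\qquad e^{s_2u}\bar U_2(m,p_1-u+r),
$$
where $r$ is a large constant. In both cases add the piece
\begin{equation}\label{expo}
\exp\{(s_1-\eta/a_1)u+mg_x(s_1-\eta/a_1)\},
\end{equation}
with label $1$, where $x\in\X_1$ has variance $a_1$. Add also its
analogue with label $k$ and slope $s_k+\eta/a_k$. These two pieces
solve the recursions of their own controls exactly. Property (i)
follows from (\ref{der}) when $\eta$ is small.

For (ii), we show that a piece containing $\bar U_j(m,d)$ can be the
smallest only where Lemma \ref{step}(b) applies. By symmetry, consider
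$j=1$ and, if $k=1$, only $d\ge0$. When $d\ge\eta m-\sqrt m$,
$$
m^{-1}\log\bar U_1(m,d)=-\eta^2/(2a_1)+\eta^{5/2}+o(1).
$$
The corresponding quantity for (\ref{expo}), after division by
$e^{s_1u}$, is at most $-\eta^2/(2a_1)+O(\eta^3)+o(1)$. So
(\ref{expo}) is smaller there.

If $k=2$ and $d\le3/\eta$, then $v=p_1-u\ge r/2$ for large $r$. The
first piece is at least $ce^{s_1u}m^{-\kappa_1}$. By (i), the second
is at most $Ce^{s_2u+\delta(v+r)}m^{-\kappa_2}$, where $c,C$ do not
depend on $r$. The ratio of the second to the first is at most
$C\exp\{-(s_2-s_1-3\delta)v\}$, which is less than one for large $r$.

At all remaining points, $\ve\le3\eta$ and $\bar U_1=U_1^+$ within
distance $1/(2\ve)$. This is still true one time step earlier. Since
$p_1$ has increments $O(1/m)$, Lemma \ref{step}(b) gives (ii).
Finally,
\begin{equation}\label{size}
U_j^\pm(m,d)\asymp d^\nu m^{-\kappa_j}
\end{equation}
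for $|d|\le2\sqrt m$, with $d\ge1$ if $\nu=1$. This gives (iv).

\emph{The case $k\ge3$.} Use the exact solutions $e^{s_1u}$ and
$e^{s_ku}$. For $1<j<k$ use
$$
e^{s_ju}\max\{V_j^+(m,u)I_{\{u\in\mathrm{arch}\}},\
e^{-h_j^+(m)}\log m\}.
$$
Property (i) holds for large $m$. Each piece is $e^{s_ju-h_j^+}$ times
a factor in $[1,m]$, which gives (iv). It also shows that the $j$th
piece can be the smallest only within distance $\log m/(4\delta_0)$ of
$[p_j,p_{j-1}]$.

For large $R$, the piece equals $e^{s_ju}V_j^+$ within distance
$\frac12R\log m$ of any such point, also one time step earlier. By
(\ref{mom}), the remaining jumps change the expectation in Lemma
\ref{arch} by at most $Cm^{1-\delta_0R}e^{-h_j^+}$. For large $R$ this
is absorbed by the margin in that lemma, and (ii) follows.
\end{proof}

\section{\normalsize Lower Bounds}\label{s5}

A lower bound must hold under every control. We first extend Lemma
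\ref{step}(a) to arbitrarily large $d$.

\begin{Lemma}\label{outer}
There are $K,d_0\ge1$ with the following property for large $m$ and
$|p-p'|\le m^{-0.66}$. If $F$ is non-decreasing and
$F(u)\ge e^{s_1u}U_1^-(m,u-p)$ for all $u$, then
$$
TF(u)\ge e^{s_1u}U_1^-(m+1,u-p')\qquad\mbox{for }u-p'\ge\nu d_0.
$$
If $e^{-u}F(u)$ is non-increasing instead, the same holds with $s_k$,
$U_k^-$, $p-u$ and $p'-u$.
\end{Lemma}

\begin{proof}
The two statements are symmetric, so we prove the first. Put $a=a_1$.
Since $s_1$ is the least tilt,
$$
g_x(s_1-q)\ge\max\{cq^2,\ aq^2/2-Cq^3\},\qquad0\le q\le s_1,\ x\in\X.
$$
Take $K>\max\{1,Cc^{-5/2}\}$. Then, for every $v>0$,
\begin{equation}\label{leg}
g_x(s_1-q)>vq-v^2/(2a)-Kv^{5/2}.
\end{equation}
Indeed, if $cq>v$, use the first bound. Otherwise use the second,
together with $q^3\le(v/c)^{5/2}$.

Let $d=u-p$. For large $d_0$, Lemma \ref{step}(a) covers
$d\le\eta_0m/2$. Suppose $v=d/m\ge\eta_0/2$, and put $w=\log U_1^-$
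and $q(v)=v/a+\frac52Kv^{3/2}$. As $m\to\infty$, uniformly in these
$v$,
$$
w'\sim-q(v),\qquad \dot w\sim vq(v)-v^2/(2a)-Kv^{5/2}.
$$
Let $q(v_0)=s_1$. By compactness, (\ref{leg}) with $q=q(v)$ remains
strict on $[\eta_0/2,v_0]$ when the expectation defining $g_x$ is
restricted to a sufficiently large bounded set of values of $\xi$.
After this restriction it extends by continuity to $[\eta_0/2,v_1]$,
for some $v_1>v_0$. This proves the assertion for $v\le v_1$ and large
$m$.

For $v\ge v_1$, the function $e^{s_1u}U_1^-(m+1,u-p')$ decreases in
$u$, whereas $TF$ does not. The assertion follows there too.
\end{proof}

Near a vertex of the polygon, a control with another tilt can take
advantage of the steep fall of $U_j^-$ or $V_j^-$. We cover these
points by a function whose logarithmic slope lies strictly between two
consecutive tilts. Every control increases such a function.

\begin{Lemma}\label{bridge}
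Let $j<k$ and $d_0\ge1$. For all large $D$, and then all large $r$,
there are $\epsilon>0$ and a function $B$, positive on $|u|\le r+3D$
and zero elsewhere, such that:

(a) $\log B$ is $1$-Lipschitz on $|u|\le r+3D$;

(b) $TB\ge(1+\epsilon)B$ on $|u|\le r+2D$;

(c) $2d_0\le B(u)/\min\{e^{s_ju},e^{s_{j+1}u}\}\le6d_0$ on
$r\le|u|\le r+3D$.
\end{Lemma}

\begin{proof}
Let $q=1/(3D)$. On $[s_j+q,s_{j+1}-q]$ every $g_x$ is at least $cq^2$.
Jumps with $|\xi|>D$ contribute at most $Ce^{-cD}$ to $e^{g_x(s)}$
there. Hence, for large $D$, there is $\epsilon>0$ such that
$$
e^\Lambda E_0^x[e^{s\xi};|\xi|\le D]\ge1+2\epsilon
$$
for all these $s$ and all $x$.

Let $H'$ equal $s_{j+1}-q$ on $(-\infty,-r]$ and $s_j+q$ on
$[r,\infty)$, and interpolate linearly between. Set $H(r)=s_jr$, so
that $H(-r)=-s_{j+1}r$. Put $B=2d_0e^H$ on $|u|\le r+3D$. Then (a) and
(c) hold. Since $|H''|\le1/r$, on $|u|\le r+2D$ we have
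$TB\ge(1+2\epsilon)e^{-D^2/r}B$. This gives (b) for large $r$.
\end{proof}

\begin{Theorem}\label{lower}
For $n\ge2$ and $|u|\le\sqrt n$, we have $F_n\ge c\,\Omega_n$ if
$k\le2$, and $F_n\ge n^{-C}\Omega_n$ if $k\ge3$.
\end{Theorem}

\begin{proof}
We construct functions $\underline G_m$, $m\ge m_0$, such that
$\underline G_{m_0}\le CF_0$ and
\begin{equation}\label{ind}
F\ge\underline G_m\quad\Longrightarrow\quad TF\ge\underline G_{m+1}
\end{equation}
whenever $F$ has the monotonicity properties of Lemma \ref{dp}.
Induction then gives $CF_n\ge\underline G_{m_0+n}$. The initial bound
will be automatic, because $\underline G_{m_0}$ is locally bounded and
decays faster than any exponential.

Take $K$ from Lemma \ref{outer}. For $k=1$, put
$\underline G_m=e^{s_1u}U_1^-(m,u)$ and apply that lemma and
(\ref{size}).

Let $k\ge2$, and use $h_j=h_j^-$ if $k\ge3$. Choose constants in the
following order. Take $K_1$ from Lemma \ref{arch}, then a large $d_0$.
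Next take $D\ge18d_0$ and $r$ that serve in Lemma \ref{bridge} for all
$j$, and call the resulting functions $B_j$. Finally put $R=r+K_1$ and
take $K_2$ from Lemma \ref{arch}. For $k=2$, the constants $K_1,R,K_2$
are not needed.

Let $\underline G_m$ be the maximum of the following functions:
\begin{itemize}
\item the outer sides $e^{s_1u}U_1^-(m,u-p_1-r)$ and
$e^{s_ku}U_k^-(m,p_{k-1}-r-u)$;
\item for $1<j<k$, the inner side $e^{s_ju}\max\{V_j^-(m,u),0\}$, set
to zero at distances greater than $L/2$ from its arch;
\item for $j<k$, the bridge $e^{s_jp_j-h_j}B_j(u-p_j)$.
\end{itemize}
For the $j$th side, let $d=\min\{u-p_j,p_{j-1}-u\}-r$. Assume
$F\ge\underline G_m$. We compare $TF$ with each function at time
$m+1$, measuring distances at that time.

First, $TF$ dominates each side where $d\ge d_0$. For outer sides this
is Lemma \ref{outer}, because the $p_j$ have increments $O(m^{-2/3})$.
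For an inner side and $x\in\X_j$, use Lemma \ref{arch}; by
(\ref{mom}), discarding jumps longer than $L/2$ costs only
$o(m^{-2/3})e^{-h_j}$. For $x\notin\X_j$, note that $S$ is
$1$-Lipschitz and $S+K_1\ge d_0/2$. If $d_0$ is large, (\ref{mass})
gives
$$
e^{h_j(m)-s_ju}\,T_xF(u)\ge(1+\epsilon_0)(S+K_1-R_0)\ge S+K_1+1,
$$
which again is enough.

Second, $TF$ dominates the $j$th bridge where $|u-p_j|\le r+D$. This
follows from Lemma \ref{bridge}(a),(b), since the increments of $p_j$
and $h_j$ tend to zero.

The remaining points are covered by these two facts. Divide the $j$th
side by $e^{s_ju-h_j}$. For large $m$ the quotient vanishes when
$d\le-1$. Uniformly on $d\le3D$, it tends to $d^+$ for an inner side,
and to $de^{-1/\sqrt d}I_{\{d>0\}}$ for an outer side. By Lemma
\ref{bridge}(c), the side lies below the adjacent bridge where
$d\le d_0$. By the same bound and $D\ge18d_0$, the bridge lies below
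the side where $D\le d\le3D$. This proves (\ref{ind}).

To estimate $\underline G_m(u)$, use a bridge if $u$ is within $r+D$
of a vertex, and the appropriate side otherwise. Together with
(\ref{size}), this gives $\underline G_m\ge c\,\Omega_m$ on
$|u|\le\sqrt m$ when $k=2$. When $k\ge3$, it gives
$\underline G_m\ge c\min_je^{s_ju-h_j^-}\ge m^{-C}\Omega_m$ there.
\end{proof}

\section{\normalsize The Order of the Minimal Error}\label{s6}

Theorems \ref{upper} and \ref{lower} together give our main result.

\begin{Theorem}\label{main}
Let $\X$ be finite. Suppose that the two distributions are mutually
absolutely continuous under every control and different under at least
one, and let $t\in(-I_0,I_1)$. Define $\Omega_n$ by (\ref{Omega}),
with $\kappa_j$ from (\ref{kappa}) and $b_j$ from (\ref{system}).
Then, uniformly for $n\ge2$ and $|u|\le\sqrt n$,
\begin{align*}
F_n(u)&\asymp\Omega_n(u)&&\mbox{if }k\le2,\\
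\log F_n(u)&=\min_j(s_ju-b_jn^{1/3})+O(\log n)&&\mbox{if }k\ge3.
\end{align*}
In particular:

(a) If $k=1$, then $F_n(0)\asymp n^{-\kappa_1}$. Here
$\kappa_1\ge1/2$, with equality if and only if $a_1=A_1$.

(b) If $k=2$ and $\kappa=\max\{\kappa_1,\kappa_2\}$, then
$F_n(0)\asymp n^{-\kappa}$ when $\kappa_1=\kappa_2$, and
$F_n(0)\asymp n^{-\kappa}\log n$ otherwise. Here $\kappa_j\ge3/2$,
with equality if and only if $a_j=A_j$.

(c) If $k\ge3$, then $\log F_n(0)=-bn^{1/3}+O(\log n)$, where
$b=\max_jb_j>0$. For $k=3$,
$$
b=\Big(\frac{3\pi^2A_2}2\Big)^{1/3}
\Big(\frac{(s_2-s_1)(s_3-s_2)}{s_3-s_1}\Big)^{2/3}.
$$
\end{Theorem}

Comparing with Theorem \ref{fixed}, we obtain

\begin{Corollary}
Under the same assumptions, adaptation reduces the minimum of
$\alpha'+e^{-nt}\beta'$ by only a bounded factor if and only if $k=1$
and $a_1=A_1$.
\end{Corollary}

\begin{Remark}
The left and right derivatives of $\Lambda$ as a function of $t$ are
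$s_1$ and $s_k$. Thus $k\ge2$ exactly at the corners of this function.
Symmetry can force a corner at $t=0$, as in the next example. The case
$k\ge3$ requires a further coincidence. Our constants are not claimed
to be uniform as the model or $t$ varies.
\end{Remark}

\begin{Example}\label{coins}
Two coins have known success probabilities $0<p<q<1$, with
$p+q\ne1$. We must decide which is which in $n$ tosses, choosing the
coin at each toss. The least sum of the error probabilities has order
$n^{-1/2}e^{-\Lambda n}$ for a plan fixed in advance, and
$n^{-3/2}e^{-\Lambda n}$ for an adaptive plan.
\end{Example}

Indeed, for $t=0$ we have $g_2(s)=g_1(1-s)$, so the tilts are $s_1$
and $1-s_1$. Put $v=\frac12\log(q/p)$ and
$w=\frac12\log((1-p)/(1-q))$. Then $g_1'(1/2)$ is a non-zero multiple
of $v/\sinh v-w/\sinh w$. This vanishes only when $p+q=1$. Hence $k=2$
and $\kappa_1=\kappa_2=3/2$.

Here the map $G(u)\mapsto e^uG(-u)$ interchanges the pieces of Theorem
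\ref{upper} with labels $1$ and $2$. By property (i), the label of the
smallest piece changes at $u=0$. So a stationary rule attains the
optimal order: toss the coin whose tilt is below $1/2$ when the
likelihood ratio is at least one, and the other coin otherwise.

\begin{Example}
Add to Example \ref{coins} a third control, under which $Y$ is
$N(0,1)$ or $N(\sqrt{8\Lambda},1)$. Its tilt is $1/2$ and its variance
$\sigma_x^2$ is $8\Lambda$. The order of the error of the best fixed
plan is unchanged. The error of the best adaptive plan becomes
$$
\exp\{-\Lambda n-(3\pi^2\Lambda(1/2-s_1)^2n)^{1/3}+O(\log n)\}.
$$
\end{Example}

\begin{Remark}
The factor $(3\pi^2A/2)^{1/3}$ is familiar from random walks confined
to a shrinking corridor, as in the work of Fang and Zeitouni \cite{FZ}
on branching random walks. In our problem the corridors are created by
the control policy, and (\ref{system}) couples their widths.
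\end{Remark}

\section{\normalsize Application to the Conditional Problem}\label{s7}

We now consider (\ref{constr}) with
\begin{equation}\label{levels}
\alpha=e^{-\Lambda M},\qquad\beta=e^{-(\Lambda-t)M},\qquad M\to\infty .
\end{equation}
If $I_0$ and $I_1$ are finite, every positive value of
$\log\beta/\log\alpha$ arises from some $t$. This is because $\Lambda$
is continuous in $t$, equals $0$ at $-I_0$, and equals $I_1$ at $I_1$.

Let $N^*$ be the least $n$ for which a test truncated at $n$ satisfies
(\ref{constr}). Put $J_j=\Lambda-s_jt>0$.

\begin{Theorem}\label{level}
Under the assumptions of Theorem \ref{main} and (\ref{levels}),
$$
M-N^*=
\begin{cases}
(\kappa_1/J_1)\log M+O(1),&k=1,\\
(\kappa_j\log M-\iota\log\log M)/J_j+O(1),&k=2,\\
\max_j(b_j/J_j)\,M^{1/3}+O(\log M),&k\ge3.
\end{cases}
$$
In the second line, $j$ maximizes $\kappa_j/J_j$, while $\iota=0$ if
$\kappa_1/J_1=\kappa_2/J_2$ and $\iota=1$ otherwise.
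\end{Theorem}

\begin{proof}
For $n=M-v$, the minimum of $\alpha'/\alpha+\beta'/\beta$ is
$e^{\Lambda v}F_n(-tv)$. If it is at most $1$, then $N^*\le n$. If it
exceeds $2$, then $N^*>n$.

Let $v=O(M^{1/3})$ and, for $k\le2$, put $z_j=J_jv-\kappa_j\log M$. In
the three cases, $e^{\Lambda v}\Omega_n(-tv)$ has order
$$
e^{z_1},\qquad(1+|z_1-z_2|)e^{\min(z_1,z_2)},\qquad
\exp\min_j(J_jv-b_jM^{1/3}).
$$
For any constant $C$, the first two expressions pass from below $1/C$
to above $C$ in a bounded interval around the stated value of $v$. The
third passes from below $M^{-C}$ to above $M^C$ in an interval of
length $O(\log M)$. Now apply Theorem \ref{main}.
\end{proof}

The controls that minimize the average sample numbers need not belong
to any $\X_j$. Nevertheless, one test can nearly meet all three aims.

\begin{Theorem}\label{three}
Assume in addition that $E_i^x\xi^2<\infty$ for $i=0,1$ and all $x$.
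Then there are tests satisfying (\ref{constr}) and (\ref{levels}) with
$$
E_0\tau\le\frac{\log(1/\beta)}{I_0}+O(1),\qquad
E_1\tau\le\frac{\log(1/\alpha)}{I_1}+O(1).
$$
They are truncated at $N^*+O(1)$ if $k\le2$, and at $N^*+O(\log N^*)$
if $k\ge3$. Each average sample number is within $O(1)$ of its infimum
over all tests satisfying (\ref{constr}), truncated or not.
\end{Theorem}

\begin{proof}
The last assertion follows from Wald's bound
$I_0E_0\tau\ge(1-\alpha)\log(1/\beta)-\log2$ and its counterpart under
$H_1$.

\emph{The policy.} Let $x^{(0)}$ and $x^{(1)}$ attain $I_0$ and $I_1$.
Take $G_m$ from Theorem \ref{upper}. The small constants $\delta$ and
$\epsilon$ below will not depend on $M$. For a horizon $n$, put
$$
u_i=t(n-M)+\xi_1+\dots+\xi_i,\qquad
W_i=e^{\Lambda i}G_{n-i}(u_i)/G_n(u_0).
$$
After $i$ observations, choose the next control as follows:
\begin{itemize}
\item use $x^{(0)}$ if $\max\{W_i,Z_i\}<e^{-\epsilon i}$ (mode $0$);
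\item use $x^{(1)}$ if $\max\{W_i,1\}<Z_ie^{-\epsilon i}$ (mode $1$);
\item otherwise use the control supplied by Theorem \ref{upper}(ii).
\end{itemize}
We first analyze this policy run for all $n$ stages. If $j$ is the
label of the smallest piece at stage $i$, property (i) gives
\begin{equation}\label{incr}
\log(W_{i+1}/W_i)\le\Lambda+s_j\xi_{i+1}+\delta(1+|\xi_{i+1}|).
\end{equation}

\emph{The errors.} Under $H_0$, the conditional mean of $W_{i+1}$ is
at most $CW_i$ in all cases, and at most $W_i$ outside the two modes.
Therefore
$$
E_0W_n\le1+C\sum_{i<n}e^{-\epsilon i}E_0(1+Z_i)\le C .
$$
Rejecting $H_0$ when $u_n\ge0$ thus gives
$$
\alpha'/\alpha+\beta'/\beta=e^{\Lambda M}E_0F_0(u_n)
\le Ce^{\Lambda(M-n)}G_n(u_0).
$$
By property (iv) and the proof of Theorem \ref{level}, this is at most
$1/2$ for an $n$ of the asserted size. We now also stop and accept
$H_0$ as soon as $Z_i\le\beta/2$, and stop and reject it as soon as
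$Z_i\ge2/\alpha$. By the maximal inequality, this adds at most
$\alpha/2$ and $\beta/2$ to the errors. So (\ref{constr}) holds.

\emph{The time outside mode $0$.} For $x\in\X_j$, Jensen's inequality
gives $E_0^x(\Lambda+s_j\xi)<0$. The same is true for $x^{(0)}$, which
minimizes $E_0^x\xi$. For small $\delta$, the right side of
(\ref{incr}) therefore has negative conditional mean outside mode $1$.
So does $\log(Z_{i+1}/Z_i)$, and the positive parts of both have
exponential moments. Hence there are $\theta\in(0,1)$ and $c_1,C_1>0$
such that the conditional means of $(W_{i+1}/W_i)^\theta$ and
$(Z_{i+1}/Z_i)^\theta$ are at most $e^{-c_1}$ outside mode $1$, and at
most $e^{C_1}$ always.

Let $\omega=c_1/(2c_1+2C_1)$. Let $\mathcal A_i$ be the event that
mode $1$ occurs at some stage in $[\omega i,i]$. The maximal
inequality gives $P_0(\mathcal A_i)\le e^{-\epsilon\omega i}$, and
successive conditioning gives
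$$
E_0[W_i^\theta+Z_i^\theta;\,\mathcal A_i^c]\le Ce^{-c_1i/2}.
$$
For $\epsilon\le c_1/4$, Markov's inequality now shows that the
probability of being outside mode $0$ decreases exponentially in $i$,
uniformly in $n$. The expected number of such stages is bounded, and
so
\begin{equation}\label{wald}
-E_0\log Z_\tau\ge I_0E_0\tau-C.
\end{equation}

\emph{The overshoot.} Every control used satisfies
$E_0^x\sqrt{f_1/f_0}\le\rho$, for some $\rho<1$. After $\log Z_i$
first visits a unit interval, the probability that it is there $l$
stages later is at most $e^{1/2}\rho^l$. The expected number of visits
is therefore bounded. Summing over the unit intervals above
$\log(\beta/2)$ gives
$$
E_0(\log(\beta/2)-\log Z_\tau)^+
\le C\sum_x\sum_{l\ge0}E_0^x(\log(f_0/f_1)-l)^+ .
$$
The right side is a finite constant, by the second moment assumption.
With (\ref{wald}), this proves the bound on $E_0\tau$.

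Under $H_1$ the same argument applies to $W_i/Z_i$ and $1/Z_i$, with
the modes interchanged. We take $\delta$ and $\epsilon$ small enough
for both hypotheses.
\end{proof}

\end{document}
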